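\documentclass[aps,twocolumn,pra,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\proj}[1]{\vert #1\rangle\!\langle #1\vert}
\newcommand{\ev}[2]{\langle #1\vert #2\vert #1\rangle}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Distributed Inner Product Estimation and State Learning\\
at Fixed Accuracy from $\cO(2^n)$ Independent Pauli Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

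\begin{abstract}
We consider distributed inner product estimation for $n$-qubit states when each party measures every qubit of every copy in an independent, uniformly random Pauli basis. The best known worst-case bound for these data is $\cO(\sqrt{7.5^n})$ copies per party. We prove that $\cO(2^n)$ copies suffice for arbitrary mixed inputs, at fixed additive error and failure probability. This follows from a learning theorem: the same data determine any state to fixed Hilbert--Schmidt error. For learning, the order $2^n$ is optimal even among collective measurements. These bounds use an exhaustive search. A spectral variant runs in time polynomial in $2^n$ and uses a factor $\mathrm{poly}(n)$ more copies. We also prove that, on these data, inner product estimation takes $\Omega(\sqrt{7^n})$ copies for any kernel estimator with small mean squared error, and $\Omega(\sqrt{3^n})$ copies for any estimator.
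\end{abstract}

\maketitle

\section{Introduction}

In distributed inner product estimation (DIPE), Alice holds copies of an unknown $n$-qubit state $\rho$, Bob holds copies of $\sigma$, and they must estimate $\tr[\rho\sigma]$ without quantum communication. DIPE is the basic primitive of cross-platform verification~\cite{elben2020cross}, and for $\rho=\sigma$ it estimates the purity. With global measurements it takes $\Theta(\sqrt{2^n})$ copies at fixed accuracy~\cite{anshu2022}. This work concerns DIPE from \emph{independent Pauli shadows}~\cite{huang2020}, in which every qubit of every copy is measured in a fresh, uniformly random Pauli basis.

Such data require no entangling gates, no feedback and no coordination between laboratories, so one data set can be compared with any other taken earlier or later. They have been used to estimate purities~\cite{elben2020mixed} and to compare quantum computers~\cite{zhu2022}. The known guarantees suggest that this convenience is expensive. Huang, Wang and Xu~\cite{hwx2026} proved worst-case bounds of $\cO(\sqrt{5.25^n})$ and $\cO(\sqrt{4^n})$ copies for \emph{shared} local Clifford and Haar settings, and refined the latter to $\cO(\sqrt{3.81^n})$. For independent shadows they obtained $\cO(\sqrt{7.5^n})$, and they asked whether these local protocols are optimal. Acharya \emph{et al.}~\cite{acharya2026} improved the subleading term of the shadow bound and kept the leading one. Reconstructing the states first has not helped: for Pauli-basis data, the guarantee of Gu\c{t}\u{a} \emph{et al.}~\cite{guta2020} requires $\cO(n3^n)$ copies even at rank one. Grewal \emph{et al.}~\cite{grewal2026} learn \emph{pure} states from $2^n\mathrm{poly}(n)$ Pauli measurements, but they design the settings so that long prefixes of qubits are measured in the computational basis. A prescribed basis on $k$ qubits occurs in only a fraction $3^{-k}$ of shadow data.

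We show that most of this cost comes from the post-processing. The argument has three steps. First, we dominate the unknown state by a sequence of operators that trade their trace against the cost of estimating them. Second, we use these operators to confine the state to smaller and smaller subspaces. At fixed accuracy, this learns any state in Hilbert--Schmidt norm, and solves DIPE, with $\cO(2^n)$ copies. Third, we prove lower bounds, which show in particular that no kernel estimator attains this rate in mean squared error. Tab.~\ref{tab:summary} collects the results.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{llcc}
\toprule
\textbf{Task} & \textbf{Data and post-processing} & \textbf{Scaling in $n$} & \textbf{Source}\\
\midrule
DIPE & Shared local Clifford settings & $\cO(\sqrt{5.25^n})$ & \cite{hwx2026}\\
DIPE & Shared local Haar settings & $\cO(\sqrt{3.81^n})$ & \cite{hwx2026}\\
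DIPE & Pauli shadows, standard estimator & $\cO(\sqrt{7.5^n})$ & \cite{hwx2026,acharya2026}\\
Learning & Pauli bases, projected least squares & $\cO(n3^n)$ & \cite{guta2020}\\
\midrule
Learning & Pauli shadows, subspace reduction & $\Theta(2^n)$ & Thm.~\ref{thm:learning}\\
DIPE & Pauli shadows, subspace reduction & $\cO(\sqrt{4^n})$ & Thm.~\ref{thm:dipe}\\
DIPE & Pauli shadows, any kernel (mean squared error) & $\Omega(\sqrt{7^n})$ & Prop.~\ref{prop:kernel}\\
DIPE & Pauli shadows, any estimator & $\Omega(\sqrt{3^n})$ & Prop.~\ref{prop:lower}\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case copies per party at fixed accuracy and confidence.} Learning refers to Hilbert--Schmidt error. The lower block is proved in this work.}
\label{tab:summary}
\end{table*}

\textbf{Organization.} Sec.~\ref{sec:framework} describes the data and the known tools we use. Sec.~\ref{sec:main} gives the upper bounds and Sec.~\ref{sec:lower} the lower bounds. All proofs are in the appendices.

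\textbf{Notation and conventions.} We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|$ for the operator norm or the Euclidean norm of a vector. The semidefinite order is $\preceq$. For subspaces $\cU'\subseteq\cU$, the orthogonal complement of $\cU'$ in $\cU$ is $\cU\ominus\cU'$. The weight of a Pauli string $P$ is $|P|$. Constants in $\cO(\cdot)$ are absolute unless accuracy and confidence are said to be fixed.

\section{DIPE with Independent Pauli Shadows}\label{sec:framework}

This section contains only known material. Measuring one copy of $\rho$ gives a \emph{record} $(a_1,\dots,a_n)$, where each $\ket{a_\ell}$ is one of the six Pauli eigenstates. The one-qubit POVM elements are $\proj{a_\ell}/3$. The \emph{snapshot} $\bigotimes_\ell(3\proj{a_\ell}-\bI)$ has mean $\rho$. Each party holds independent, identically distributed records of its own state. Everything else, including splitting the records into batches, is classical post-processing.

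\begin{lemma}[{\cite[Prop.~8]{hwx2026}}]\label{lem:variance}
If $S$ is a snapshot of any $m$-qubit state and $\tau$ is any $m$-qubit state, then
\begin{align}
\bE\big[\tr[S\tau]^2\big]\le(7/4)^m .
\end{align}
\end{lemma}

Ref.~\cite{hwx2026} states this as a bound on the third variance term for shared settings. The one-qubit operator $R_{ABB'}$ used there equals $\frac13\sum_a\proj a\ox(3\proj a-\bI)^{\ox2}$, so the two statements coincide.

For unit vectors $u,v$, polarization writes $\ket v\bra u$ as a combination of four pure states whose coefficients have total modulus $2$. Hence
\begin{align}\label{eq:offdiag}
\bE\big|\bra uS\ket v\big|^2\le4\,(7/4)^m .
\end{align}
We also use median-of-means estimation~\cite{huang2020}. Given $M$ functions of a record, each with second moment at most $V$, it estimates all their means within $\nu$, with failure probability $\delta$, from $\cO(V\nu^{-2}\log(2M/\delta))$ records.

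\section{Main Results for DIPE with Independent Pauli Shadows}\label{sec:main}

We first introduce the dominating operators, and then derive the guarantees for state learning and DIPE.

\subsection{Dominating operators}

Split the qubits into the first $k$ and the last $m=n-k$. Let $z$ be the record on the first $k$ qubits and $\ket z$ the corresponding product state. Put $\ket{e_z}:=3^{-k/2}\ket z$ and $E_z:=\proj{e_z}$, so that $\sum_zE_z=\bI$. For a vector $\phi$ and the state $\rho$, define
\begin{align}
\phi_z&:=(\bra{e_z}\ox\bI)\phi,\nonumber\\
\rho_z&:=(\bra{e_z}\ox\bI)\rho(\ket{e_z}\ox\bI),\qquad p_z:=\tr\rho_z .
\end{align}
The outcome $z$ has probability $p_z$. Given $z$, the rest of the record yields an $m$-qubit snapshot $S$ of $\rho_z/p_z$. Terms with $p_z=0$ are omitted from sums involving $\rho_z$.

\begin{lemma}\label{lem:domination}
For every vector $\phi$ and all positive weights $w_z$,
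\begin{align}\label{eq:domination}
\ev\phi\rho\le\Big(\sum_zw_z\Big)\sum_z\frac{\ev{\phi_z}{\rho_z}}{w_z}.
\end{align}
The operator $A_k:=\sum_zE_z\ox\rho_z/p_z$ satisfies
\begin{align}\label{eq:Ak}
\rho\preceq A_k\preceq\bI,\qquad\tr A_k\le2^k .
\end{align}
\end{lemma}

The proof is in Appx.~\ref{app:domination}. Eq.~\eqref{eq:domination} is a weighted pinching inequality~\cite{hayashi2002}. For a known pure state, operators of the form $A_k$ underlie the shadow overlap of Ref.~\cite{hps2024}. Here the state is unknown and may be mixed.

The operator $A_k$ locates the large eigenvalues of $\rho$ only coarsely, within a space of dimension about $2^k$. In exchange, it can be probed by inverting the measurement on just the last $m$ qubits. Every record contributes, whichever bases were drawn on the first $k$.

\subsection{State learning by subspace reduction}

The next statement turns this trade-off into a step that can be repeated. The proofs for this subsection are in Appx.~\ref{app:learning}.

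\begin{proposition}\label{prop:reduction}
Let $\cU\subseteq(\bC^2)^{\ox n}$ be a known subspace of dimension $D$. Let $0\le k\le n$ and $\theta,\delta\in(0,1)$. From
\begin{align}\label{eq:step-cost}
\cO\!\left(\frac{(7/4)^{n-k}}{\theta^2}\Big[(D+2^k)\log\frac2\theta+\log\frac2\delta\Big]\right)
\end{align}
records of any state $\rho$, one can find a subspace $\cU'\subseteq\cU$ of dimension $\cO(2^k/\theta)$ such that, with probability at least $1-\delta$, every unit vector $\phi\in\cU\ominus\cU'$ has $\ev\phi\rho\le\theta$.
\end{proposition}

The state need not be supported on $\cU$. We start from the full space and apply the proposition with $k=n-1,n-2,\dots,0$. In step $m$ the dimension has fallen to about $2^{n-m}$ and the variance has risen to $(7/4)^m$, so the step costs about $2^n(7/8)^m$ records. The same kind of balance appears in the tree algorithm of Ref.~\cite{grewal2026}, which stores a conditional state for each computational-basis prefix. We store one global subspace instead, which lets us pool the records from all $3^k$ bases. Because the base in Lem.~\ref{lem:variance} is below $2$, the costs are summable and no factor of $n$ is lost.

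\begin{theorem}\label{thm:learning}
Let $\ve,\delta\in(0,1)$. There is an estimator that, given
\begin{align}
N=\cO\!\left(\frac{2^n}{\ve^6}\log\frac{2}{\ve\delta}\right)
\end{align}
Pauli records of an arbitrary $n$-qubit state $\rho$, returns a state $\hat\rho$ with $\|\hat\rho-\rho\|_2\le\ve$ with probability at least $1-\delta$.

For $\ve\le1/2$ and $\delta\le1/3$, any procedure with this guarantee uses at least $(2^n-3)/2$ copies, even with collective measurements and pure inputs.
\end{theorem}

The lower bound is a standard consequence of Ref.~\cite{bruss1999}. Thus, at fixed Hilbert--Schmidt accuracy, no measurement beats uniformly random Pauli bases by more than a constant factor.

If $\rho$ has rank $r$, the positive part of $\rho-\hat\rho$ has rank at most $r$, so $\|\rho-\hat\rho\|_1\le2\sqrt r\,\ve$. The same optimality therefore holds in trace distance at fixed rank. Without any rank assumption, $\hat\rho$ also gives every eigenvalue of $\rho$ within $\ve$, and every moment of order $t\ge2$ of $\rho$ or of a partial transpose of $\rho$ within $t\ve$.

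\subsection{DIPE by subspace reduction}

The plug-in estimate $\tr[\hat\rho\hat\sigma]$ already solves DIPE. A first-order correction, described in Appx.~\ref{app:dipe}, improves its dependence on the accuracy.

\begin{theorem}\label{thm:dipe}
Let $\ve,\delta\in(0,1)$. For arbitrary $n$-qubit states $\rho$ and $\sigma$, the inner product $\tr[\rho\sigma]$ can be estimated within additive error $\ve$, with failure probability at most $\delta$, from
\begin{align}
N=\cO\!\left(\frac{2^n}{\ve^3}\log\frac{2}{\ve\delta}\right)
\end{align}
independent Pauli records per party.
\end{theorem}

At fixed accuracy, the base falls from $\sqrt{7.5}\approx2.74$ to $2$ with no change to the experiment. This is below the base $\sqrt{5.25}\approx2.29$ that Ref.~\cite{hwx2026} obtains with shared Clifford settings, and slightly above its refined base $1.95$ for shared Haar settings.

\subsection{Polynomial-time post-processing}

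The proof of Prop.~\ref{prop:reduction} searches a net whose size is exponential in the dimension. Appx.~\ref{app:efficient} replaces this search by the eigendecomposition of one weighted average of the data.

\begin{theorem}\label{thm:efficient}
The estimates in Thms.~\ref{thm:learning} and~\ref{thm:dipe} can be obtained from $2^n\mathrm{poly}(n,1/\ve)\log(2/\delta)$ records per state. The post-processing takes $\mathrm{poly}(2^n,1/\ve,\log(2/\delta))$ arithmetic operations and eigendecompositions of matrices of size at most $2^n$.
\end{theorem}

\section{Lower Bounds for Independent Pauli Shadows}\label{sec:lower}

The standard shadow estimator is a \emph{kernel estimator},
\begin{align}
\widehat X_f=\frac1{N^2}\sum_{i,j=1}^Nf(z_i,z'_j),
\end{align}
where $z_i$ and $z'_j$ are the full records of the two parties. Changing the kernel cannot reach the rate of Thm.~\ref{thm:dipe} in mean squared error, even if bias is allowed. Both statements below are proved in Appx.~\ref{app:lower}.

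\begin{proposition}\label{prop:kernel}
Let $f$ be any real kernel chosen independently of the data. If $\bE(\widehat X_f-\tr[\rho\sigma])^2\le1/100$ for all $n$-qubit states $\rho,\sigma$, then $N\ge6\sqrt{7^n-1}$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Suppose an estimator uses $N$ independent Pauli records per party and, for all $n$-qubit states $\rho,\sigma$, estimates $\tr[\rho\sigma]$ within $1/5$ with probability at least $2/3$. Then $N>\sqrt{3^n}/200$.
\end{proposition}

\section{Conclusions}

At fixed accuracy and confidence, $\cO(2^n)$ independent Pauli records suffice both to learn an arbitrary state in Hilbert--Schmidt norm and to solve DIPE. For learning, this order is optimal among all measurements. For DIPE, it shows that the standard shadow estimator is exponentially suboptimal in worst-case mean squared error, which settles that case of the optimality question in Ref.~\cite{hwx2026}.

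We leave two questions open. First, our DIPE bounds do not match: the optimal base for independent shadows lies between $\sqrt3$ and $2$. Second, we do not know the optimal dependence on $\ve$. We have not optimized the powers of $1/\ve$ or the constants, and at sufficiently small $\ve$ the earlier bounds are better.

\onecolumngrid
\clearpage
\appendix
\begin{center}\large\textbf{Supplemental Material}\end{center}

Appx.~\ref{app:domination} proves the domination inequality. Appx.~\ref{app:learning} proves the reduction step and the learning theorem, and Appx.~\ref{app:dipe} applies them to DIPE. Appx.~\ref{app:efficient} gives the polynomial-time variant. Appx.~\ref{app:lower} proves the lower bounds. Throughout, $\rho^{(k)}$ is the reduced state on the first $k$ qubits, so $p_z=\ev{e_z}{\rho^{(k)}}$.

\section{Dominating operators}\label{app:domination}

\subsection{Proof of Lem.~\ref{lem:domination}}

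Since $\sum_zE_z=\bI$, we have $\phi=\sum_ze_z\ox\phi_z$ and $\sum_z\|\phi_z\|^2=\|\phi\|^2$. Moreover, $\|\rho^{1/2}(e_z\ox\phi_z)\|^2=\ev{\phi_z}{\rho_z}$. The triangle and Cauchy--Schwarz inequalities give
\begin{align}
\ev\phi\rho\le\Big(\sum_z\sqrt{\ev{\phi_z}{\rho_z}}\Big)^2
\le\Big(\sum_zw_z\Big)\sum_z\frac{\ev{\phi_z}{\rho_z}}{w_z}.
\end{align}
A weight may also be zero if its numerator vanishes, in which case the term is omitted. For $w_z=p_z$ the right side is
\begin{align}\label{eq:Ak-form}
\sum_z\frac{\ev{\phi_z}{\rho_z}}{p_z}=\ev\phi{A_k},
\end{align}
so $\rho\preceq A_k$. Each $\rho_z/p_z$ is a state. Hence $A_k\preceq\sum_zE_z\ox\bI=\bI$ and $\tr A_k\le\sum_z\tr E_z=2^k$. \qed

\section{State learning by subspace reduction}\label{app:learning}

\subsection{Proof of Prop.~\ref{prop:reduction}}

We cannot estimate Eq.~\eqref{eq:Ak-form} directly, because the probabilities $p_z$ are unknown. We replace them by weights generated from an auxiliary vector with only $2^{k+1}$ entries.

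Put $m=n-k$ and $\nu=\theta/542$, and let $\Pi$ project onto $\cU$. For unit vectors $\phi\in\cU$ and $\chi\in(\bC^2)^{\ox k}\ox\bC^2$, write $\chi_z:=(\bra{e_z}\ox\bI)\chi$ and define
\begin{align}
T(\phi,\chi):=\sum_z\frac{\ev{\phi_z}{\rho_z}}{\|\phi_z\|^2+\|\chi_z\|^2},
\end{align}
with $0/0=0$. The term indexed by $z$ is at most $p_z$. The denominators sum to $2$, so Lem.~\ref{lem:domination} gives
\begin{align}\label{eq:T-lower}
\ev\phi\rho\le2\,T(\phi,\chi)\qquad\text{for every }\chi .
\end{align}
Let $\cN$ and $\cN'$ be $\nu$-nets of the two unit spheres, with $|\cN|\le(3/\nu)^{2D}$ and $|\cN'|\le(3/\nu)^{2^{k+2}}$.

\medskip
\textbf{1. Good weights exist in the net.} We claim that for every unit $\phi$ there is $\chi'\in\cN'$ with
\begin{align}\label{eq:T-upper}
T(\phi,\chi')\le128\ev\phi{A_k}+12\nu .
\end{align}
Let $g_0,g_1$ be independent circular complex Gaussian vectors with covariance $\rho^{(k)}$, and let $g=g_0\ox\ket0+g_1\ox\ket1$. Then $\bE\|g\|^2=2$. For $p_z>0$, the ratio $\|g_z\|^2/p_z$ has density $te^{-t}$ on $t>0$, so $\bE[p_z/\|g_z\|^2]=1$. By Markov's inequality and Eq.~\eqref{eq:Ak-form}, each of the bounds
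\begin{align}
\|g\|^2\le8,\qquad
\sum_z\frac{\ev{\phi_z}{\rho_z}}{\|g_z\|^2}\le4\ev\phi{A_k},\qquad
\sum_{z:p_z>0}\frac{p_z^2}{\|g_z\|^2}\le4
\end{align}
fails with probability at most $1/4$. Fix $g$ satisfying all three. The unit vector $\chi=g/\|g\|$ satisfies the last two bounds with $32$ in place of $4$.

Choose $\chi'\in\cN'$ with $\|\chi-\chi'\|\le\nu$, and let $F:=\{z:\|\chi'_z\|<\|\chi_z\|/2\}$. The terms of $T(\phi,\chi')$ outside $F$ sum to at most $4\cdot32\ev\phi{A_k}$. On $F$ we have $\|\chi_z\|\le2\|\chi_z-\chi'_z\|$, so $\sum_{z\in F}\|\chi_z\|^2\le4\nu^2$. The terms in $F$ therefore sum to at most
\begin{align}
\sum_{z\in F}p_z\le\Big(\sum_{z\in F}\|\chi_z\|^2\Big)^{1/2}\Big(\sum_{z:p_z>0}\frac{p_z^2}{\|\chi_z\|^2}\Big)^{1/2}\le2\nu\sqrt{32}\le12\nu .
\end{align}
This proves Eq.~\eqref{eq:T-upper}.

\medskip
\textbf{2. Estimation on the nets.} For one record, with prefix $z$ and snapshot $S$ on the last $m$ qubits, the random variable
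\begin{align}
\frac{\ev{\phi_z}{S}}{\|\phi_z\|^2+\|\chi_z\|^2}
\end{align}
has mean $T(\phi,\chi)$. Conditioning on $z$ and applying Lem.~\ref{lem:variance} to the pure state $\phi_z/\|\phi_z\|$ bounds its second moment by $(7/4)^m$. With the number of records in Eq.~\eqref{eq:step-cost}, median-of-means gives estimates $\widehat T(\phi,\chi)$ that are within $\nu$ on all of $\cN\times\cN'$, with probability at least $1-\delta$. Assume this event.

\medskip
\textbf{3. Choice of the subspace.} Find an operator $B$ on $\cU$ such that
\begin{align}\label{eq:program}
0\preceq B\preceq128\,\Pi,\qquad\tr B\le128\cdot2^k,\qquad
\min_{\chi\in\cN'}\widehat T(\phi,\chi)\le\ev\phi B+13\nu\quad\text{for all }\phi\in\cN .
\end{align}
These constraints depend only on the data. By Eqs.~\eqref{eq:Ak} and~\eqref{eq:T-upper}, the operator $128\,\Pi A_k\Pi$ satisfies them. (Outside the assumed event, return $\cU'=\{0\}$ if there is no solution.)

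For any solution $B$, Eq.~\eqref{eq:T-lower} gives $\ev\phi{(\Pi\rho\Pi-2B)}\le28\nu$ for $\phi\in\cN$. This operator has norm at most $256$, so moving a unit vector by $\nu$ changes its quadratic form by at most $512\nu$. Hence
\begin{align}
\Pi\rho\Pi\preceq2B+540\nu\,\Pi .
\end{align}
Let $\cU'$ be spanned by the eigenvectors of $B$ with eigenvalue above $\nu$. Then $\dim\cU'\le128\cdot2^k/\nu$, and every unit $\phi\in\cU\ominus\cU'$ has $\ev\phi\rho\le542\nu=\theta$. \qed

\subsection{Proof of Thm.~\ref{thm:learning}}

The next lemma shows that the losses of successive reductions only add.

\begin{lemma}\label{lem:layers}
Let $(\bC^2)^{\ox n}=\cU_0\supseteq\cU_1\supseteq\dots\supseteq\cU_n$ be known subspaces, and let $D\ge\max\{1,\dim\cU_n\}$. Suppose that $\ev\phi\rho\le\theta_m$ for all unit $\phi\in\cU_{m-1}\ominus\cU_m$, and that $\sum_m\theta_m\le\ve^2/8$. Then $\cO((7/4)^nD^2\ve^{-2}\log(2D/\delta))$ fresh records give a state $\hat\rho$ with $\|\hat\rho-\rho\|_2\le\ve$, with probability at least $1-\delta$.
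\end{lemma}

\begin{proof}
Let $\Pi$ project onto $\cU_n$, and let $\Pi_m$ project onto $\cU_{m-1}\ominus\cU_m$. We have $\|\rho^{1/2}\Pi_m\rho^{1/2}\|=\|\Pi_m\rho\Pi_m\|\le\theta_m$. Therefore
\begin{align}
\|(\bI-\Pi)\rho\|_2^2=\sum_m\tr\big[\rho\,\rho^{1/2}\Pi_m\rho^{1/2}\big]\le\frac{\ve^2}8,
\qquad
\|\rho-\Pi\rho\Pi\|_2^2=\|(\bI-\Pi)\rho\|_2^2+\|\Pi\rho(\bI-\Pi)\|_2^2\le\frac{\ve^2}4 .
\end{align}
Fix an orthonormal basis of $\cU_n$. By Eq.~\eqref{eq:offdiag} and median-of-means, the stated number of records gives every entry of $\Pi\rho\Pi$ within $\ve/(2D)$. The resulting matrix is within $\ve$ of $\rho$. Let $\hat\rho$ be its Hilbert--Schmidt projection onto the convex set of states. This projection does not increase the distance to $\rho$.
\end{proof}

\textbf{Upper bound.} For $m=1,\dots,n$, apply Prop.~\ref{prop:reduction} to $\cU_{m-1}$ on a fresh batch, with $k=n-m$, threshold $\theta_m=\ve^2/(16m^2)$ and failure probability $\delta/(2n)$. Call the output $\cU_m$. The dimension entering step $m$ is $\cO(2^{n-m}/\theta_m)$. Up to a constant, all steps together use
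\begin{align}
2^n\sum_{m=1}^n\Big(\frac78\Big)^m\frac{m^6}{\ve^6}\log\frac{2m}{\ve}
+\sum_{m=1}^n\Big(\frac74\Big)^m\frac{m^4}{\ve^4}\log\frac{4n}{\delta}
=\cO\!\left(\frac{2^n}{\ve^6}\log\frac2{\ve\delta}\right)
\end{align}
records. We have $\sum_m\theta_m\le\pi^2\ve^2/96<\ve^2/8$ and $\dim\cU_n=\cO(n^2/\ve^2)$. Now apply Lem.~\ref{lem:layers} with failure probability $\delta/2$. It uses $\cO((7/4)^nn^4\ve^{-6}\log(2n/(\ve\delta)))$ further records, which is within the same bound.

\medskip
\textbf{Lower bound.} Let $\psi$ be a Haar-random pure state. Any measurement on $N$ copies that outputs a state $\hat\rho$ has $\bE\ev\psi{\hat\rho}\le(N+1)/(N+2^n)$~\cite{bruss1999}. If $\|\hat\rho-\proj\psi\|_2\le1/2$, then $\ev\psi{\hat\rho}\ge1/2$. Success with probability $2/3$ thus forces $(N+1)/(N+2^n)\ge1/3$, which is $N\ge(2^n-3)/2$. \qed

\section{DIPE by subspace reduction}\label{app:dipe}

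\subsection{Proof of Thm.~\ref{thm:dipe}}

Each party applies Thm.~\ref{thm:learning} to one batch, with accuracy $\sqrt{\ve/3}$ and failure probability $\delta/4$. They exchange the resulting states $\hat\rho$ and $\hat\sigma$. From a second batch, Alice computes an estimate $\alpha$ of $\tr[\rho\hat\sigma]$, and Bob computes an estimate $\beta$ of $\tr[\hat\r\sigma]$. By Lem.~\ref{lem:variance}, $\cO((7/4)^n\ve^{-2}\log(2/\delta))$ records make each estimate accurate to $\ve/3$, with failure probability $\delta/4$.

The output is $\alpha+\beta-\tr[\hat\rho\hat\sigma]$, clipped to $[0,1]$. Since
\begin{align}
\big|\tr[\rho\sigma]-\tr[\rho\hat\sigma]-\tr[\hat\rho\sigma]+\tr[\hat\rho\hat\sigma]\big|
=\big|\tr[(\rho-\hat\rho)(\sigma-\hat\sigma)]\big|\le\frac\ve3,
\end{align}
the total error is at most $\ve$. The first batch dominates the copy count. Both batches can be measured before any communication. Because of the clipping, the mean squared error is at most $\ve^2+\delta$, so the estimator can be compared directly with those of Prop.~\ref{prop:kernel}. \qed

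\section{Polynomial-time post-processing}\label{app:efficient}

We first learn weights for Eq.~\eqref{eq:domination} explicitly. We then estimate the resulting operator by an empirical average.

\subsection{Learning the weights}

\begin{lemma}\label{lem:weights}
From $n2^{k+1}$ records one can compute a strictly positive probability distribution $q$ on the prefixes $z$ such that $\bE\sum_zp_z^2/q_z\le5$.
\end{lemma}

\begin{proof}
We use matrix exponentiated gradient updates~\cite{tsuda2005}. Let $z_1,\dots,z_J$ be the prefixes of the $J=n2^{k+1}$ records, and define
\begin{align}
\omega_t:=\frac{\exp(\sum_{s<t}G_s)}{\tr\exp(\sum_{s<t}G_s)},\qquad
G_t:=\frac{\proj{z_t}}{1+2^k\ev{z_t}{\omega_t}},\qquad
q^t_z:=\frac{6^{-k}+\ev{e_z}{\omega_t}}2 .
\end{align}
Each $q^t$ is a probability distribution. Since $0\preceq G_t\preceq\bI$, we have $e^{G_t}\preceq\bI+2G_t$. Also $\tr[\omega_tG_t]\le2^{-k}$. By the Golden--Thompson inequality, each update multiplies the trace of the exponential by at most $1+2^{1-k}$. Thus
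\begin{align}
\sum_{t=1}^J\tr[\rho^{(k)}G_t]\le\ln\tr\exp\Big(\sum_{t=1}^JG_t\Big)\le k\ln2+2^{1-k}J .
\end{align}
By definition, $p_{z_t}/q^t_{z_t}=2^{k+1}\tr[\rho^{(k)}G_t]$, so $\sum_tp_{z_t}/q^t_{z_t}\le5J$. The distribution $q^t$ depends only on earlier records. Taking expectations gives $\bE\sum_t\sum_zp_z^2/q_z^t\le5J$. By convexity, $q:=J^{-1}\sum_tq^t$ satisfies the claim.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:efficient}}

Set
\begin{align}
\theta=\frac{\ve^2}{8n},\qquad\Gamma=100n,\qquad L=\frac{120\Gamma}{\theta},\qquad\eta=\frac{\theta}{10L},\qquad\Lambda=\frac{2400\Gamma}{\theta^2}.
\end{align}
We describe a step that takes a subspace $\cU$ of dimension $D\le\Lambda2^{k+1}$. With probability at least $1-1/(10n)$, it returns $\cU'\subseteq\cU$ with $\dim\cU'\le\Lambda2^k$ and $\ev\phi\rho\le\theta$ for all unit $\phi\in\cU\ominus\cU'$. We may assume $D\ge1$. Let $\Pi$ project onto $\cU$, and put $m=n-k$. Inequalities and inverses below refer to operators on $\cU$.

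\medskip
\textbf{1. The step.} Compute $q$ by Lem.~\ref{lem:weights}. With probability at least $1-1/(20n)$ it satisfies $\sum_zp_z^2/q_z\le\Gamma$, which we now assume. Define
\begin{align}
w_z:=q_z+\frac{\tr[\Pi(E_z\ox\bI)]}{D},\qquad\text{so that}\quad\sum_zw_z=2 .
\end{align}
For a fresh record with prefix $z$ and $m$-qubit snapshot $S$, put
\begin{align}
Y:=\frac{\Pi(E_z\ox S)\Pi}{w_z},\qquad Z:=\frac{\Pi(E_z\ox\bI)\Pi}{w_z},\qquad H:=Y+\eta Z .
\end{align}
Let $\bar H$ be the average of $H$ over $N$ fresh records. Return the span $\cU'$ of the eigenvectors of $\bar H$ with eigenvalue above $2\theta/5$.

\medskip
\textbf{2. Concentration.} Let $A:=\bE Y=\sum_z\Pi(E_z\ox\rho_z)\Pi/w_z$ and $M:=\bE Z$. Lem.~\ref{lem:domination} gives $\Pi\rho\Pi\preceq2A$.

By the choice of $w_z$, we have $Z\succeq0$ and $\tr Z\le D$. Hence $Z^2\preceq DZ$. Since $\|S\|=2^m$, also $\|Y\|\le2^mD$. Write $V:=(\bra{e_z}\ox\bI)\Pi$, so that $Y=V^\dagger SV/w_z$ and $Z=V^\dagger V/w_z$. Applying Eq.~\eqref{eq:offdiag} to the eigenvectors of $VV^\dagger$ yields
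\begin{align}
\bE[Y^2\mid z]=\frac{V^\dagger\,\bE[SVV^\dagger S\mid z]\,V}{w_z^2}
\preceq4\Big(\frac74\Big)^m\frac{\tr[VV^\dagger]}{w_z}\,Z\preceq4\Big(\frac74\Big)^mDZ .
\end{align}
With $b:=10\cdot2^mD$, it follows that $\|H\|\le b$ and $\bE H^2\preceq2\bE Y^2+2\bE Z^2\preceq bM$. Let $R:=M+\Pi$ and $X:=R^{-1/2}HR^{-1/2}$. Since $R\succeq\Pi$ and $R\succeq M$, we have $\|X\|\le b$ and $\|\bE X^2\|\le b$.

Under these two conditions and for $\eta\le1$, the matrix Bernstein inequality~\cite{tropp2012} bounds the probability of $\|\bar X-\bE X\|>\eta$ by $2D\exp(-N\eta^2/(4b))$. Note that $b\le20\Lambda2^n$ and $D\le2^n$. So $N=2^n\mathrm{poly}(n,1/\ve)$ records give $-\eta R\preceq\bar H-A-\eta M\preceq\eta R$ with probability at least $1-1/(20n)$. Equivalently,
\begin{align}\label{eq:sandwich}
A-\eta\Pi\preceq\bar H\preceq A+2\eta M+\eta\Pi .
\end{align}

\medskip
\textbf{3. The discarded subspace.} For unit $\phi\in\cU\ominus\cU'$, the left inequality gives
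\begin{align}
\ev\phi\rho\le2\ev\phi A\le2(2\theta/5+\eta)\le\theta .
\end{align}

\textbf{4. The retained subspace.} Call $z$ heavy if $p_z>Lw_z$, and light otherwise. Heavy prefixes have total probability at most $\sum_zp_z^2/(Lq_z)\le\Gamma/L$. Split the sums defining $A$ and $M$ into light and heavy parts. Using Eq.~\eqref{eq:Ak}, $\rho_z\preceq p_z\bI$ and $\tr Z\le D$, we get
\begin{align}
\tr A_{\rm l}\le L2^k,\qquad M_{\rm l}\preceq L\Pi,\qquad A_{\rm h}\preceq M_{\rm h},\qquad\tr M_{\rm h}\le D\Gamma/L .
\end{align}
Since $\eta L=\theta/10$, the right inequality in Eq.~\eqref{eq:sandwich} gives $\bar H\preceq A_{\rm l}+3M_{\rm h}+(3\theta/10)\Pi$. The positive operator $A_{\rm l}+3M_{\rm h}$ therefore has expectation at least $\theta/10$ in every unit vector of $\cU'$. Hence
\begin{align}
\dim\cU'\le\frac{10}\theta\Big(L2^k+\frac{3D\Gamma}L\Big)=\frac{\Lambda2^k}2+\frac D4\le\Lambda2^k .
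\end{align}

\textbf{5. Iteration.} Start from the full space and run the step for $k=n-1,\dots,0$. If a dimension bound is violated, output an arbitrary state. Otherwise finish with Lem.~\ref{lem:layers}, using $n\theta=\ve^2/8$, $\dim\cU_n\le\Lambda$ and failure probability $1/10$. The output is within $\ve$ of $\rho$ with probability at least $4/5$.

To reach failure probability $\delta$, make $\cO(\log(2/\delta))$ independent runs with accuracy $\ve/3$. Return an output that lies within $2\ve/3$ of more than half of the outputs. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta$. In that case such an output exists, and it is within $\ve$ of $\rho$.

All sums have at most $6^n$ terms or one term per record. The matrix exponentials and the projection onto states reduce to eigendecompositions. This gives the stated running time. The DIPE estimate follows as in Appx.~\ref{app:dipe}. \qed

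\section{Lower bounds for independent Pauli shadows}\label{app:lower}

Here $z$ is a full $n$-qubit record and $d=2^n$. Let $\bE_0$ denote expectation over uniform records, which is their law for the maximally mixed state. For a Pauli string $P$, let $c_P(z):=\ev zP$. Then $\bE_0[c_Pc_Q]=\delta_{PQ}3^{-|P|}$. Relative to the uniform law, a record of $\rho$ has density
\begin{align}\label{eq:density}
h_\rho(z)=d\ev z\rho=\sum_P\tr[P\rho]\,c_P(z).
\end{align}

\subsection{Proof of Prop.~\ref{prop:kernel}}

The mean of $\widehat X_f$ is the bilinear form
\begin{align}
\mu(\rho,\sigma)=\sum_{P,Q}f_{PQ}\tr[P\rho]\tr[Q\sigma],\qquad f_{PQ}:=\bE_0[f(z,z')c_P(z)c_Q(z')].
\end{align}
On states it is within $1/10$ of $\tr[\rho\sigma]$. Let $\Delta=\ket u\bra v$ for unit vectors $u,v$. Polarizing both arguments gives $|\mu(\Delta^\dagger,\Delta)-1|\le4/10$.

Choose $u$ and $v$ to be random product vectors, independently across qubits. On each qubit, $u_\ell$ is Haar random, and $v_\ell$ equals $u_\ell$ with probability $1/14$ and is orthogonal to it otherwise. On one qubit, unitary invariance makes the matrix $\bE[\tr[P\Delta^\dagger]\tr[Q\Delta]]$ diagonal, with equal entries for the three nonidentity Paulis. Its trace is $2$ and its identity entry is $1/14$, so the other entries are $9/14$. The Cauchy--Schwarz and Bessel inequalities give
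\begin{align}
\frac35\le14^{-n}\sum_P9^{|P|}f_{PP}
\le14^{-n}\Big(\sum_P9^{|P|}\Big)^{1/2}\Big(\sum_P9^{|P|}f_{PP}^2\Big)^{1/2}
\le7^{-n/2}\big(\bE_0f^2\big)^{1/2}.
\end{align}
For maximally mixed inputs, $|\bE_0f|\le1/d+1/10\le3/5$. So $f$ has variance at least $\frac9{25}(7^n-1)$.

Write $f-\bE_0f$ as the orthogonal sum of a function of $z$, a function of $z'$ and a doubly centered remainder, with variances $v_1,v_2,v_{12}$. The variance of $\widehat X_f$ is
\begin{align}
\frac{v_1+v_2}N+\frac{v_{12}}{N^2}\ge\frac{9(7^n-1)}{25N^2}.
\end{align}
It is at most $1/100$ by assumption, which proves the claim. \qed

\subsection{Proof of Prop.~\ref{prop:lower}}

As in the purity lower bound of Ref.~\cite{chen2021}, we compare $\rho=\sigma=\bI/d$ with $\rho=\sigma=\proj\psi$ for a random $\psi$. The two inner products differ by at least $1/2$. A successful estimator therefore forces total variation distance at least $1/3$ between the laws of the $2N$ records.

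Define the traceless operator
\begin{align}
W_\psi:=\sum_{P\ne\bI}3^{-|P|}\ev\psi P\,P=\bE_0\big[h_\psi(z)\,d\proj z\big]-\bI .
\end{align}
By Eq.~\eqref{eq:density}, $\bE_0[h_\psi h_\phi]=1+\ev\phi{W_\psi}$. The second expression for $W_\psi$ gives $\|W_\psi\|\le\max_zh_\psi(z)$.

For Haar-random $\psi$ and fixed $z$, the event $h_\psi(z)>t$ has probability at most $e^{-t/2}$. Also $\bE\ev\psi P^2=1/(d+1)$ for $P\ne\bI$, so $\bE\|W_\psi\|_2^2\le(4/3)^n$. By a union bound and Markov's inequality, the event
\begin{align}
\mathcal G:=\big\{\|W_\psi\|\le10n,\ \ \|W_\psi\|_2^2\le20(4/3)^n\big\}
\end{align}
has probability at least $1-(6e^{-5})^n-1/20\ge9/10$. Draw $\psi$ from the Haar measure conditioned on $\mathcal G$.

Suppose that $\lambda:=2N\le3^{n/2}/100$. For $\psi\in\mathcal G$, the eigenvalues $x_j$ of $\lambda W_\psi/d$ sum to zero and satisfy $|x_j|\le\frac n{10}(\sqrt3/2)^n\le\frac12$. Let $\phi$ be Haar random and let $g$ be a standard complex Gaussian vector. Jensen's inequality over the length of $g$ gives
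\begin{align}
\bE_\phi\big(1+\ev\phi{W_\psi}\big)^\lambda
\le\bE_ge^{\lambda\ev g{W_\psi}/d}
=\prod_j\frac1{1-x_j}
\le\exp\Big(\sum_jx_j^2\Big)
\le\exp\big(20\lambda^23^{-n}\big)\le e^{0.002}.
\end{align}
Conditioning $\phi$ on $\mathcal G$ increases the left side by a factor of at most $10/9$. Averaging the result over $\psi\in\mathcal G$ gives one plus the $\chi^2$ divergence between the two laws. This divergence is therefore below $0.12$. The total variation distance is then below $\frac12\sqrt{0.12}<1/3$, a contradiction. \qed

\end{document}
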